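# A SHORT PROOF OF AVERAGE OPTIMALITY FOR KURANO'S ADAPTIVE POLICY IN SEMI-MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Kurano's theorem that minimum contrast estimation with rare forced choices is strongly consistent and average-optimal. The setting is his: a semi-Markov decision process with Borel state and action spaces, a compact parameter space and bounded costs, under minorization, identifiability and equicontinuity conditions. We treat the contrast as a cost with an explicit relative value function, so that one martingale lemma serves for both estimation and control. His summability condition on the forced choices turns out to be unnecessary. For optimality we assume a common integrable bound on the tails of the holding times, which is weaker than bounded variance. The original proof tacitly needs a restriction of this kind, and we show that the statement is false without one.

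## 1. Introduction

We study the long-run cost per unit time in a semi-Markov decision process (semi-MDP) whose law depends on an unknown parameter. The rule of acting optimally for the current estimate goes back to Kurano [9] and Mandl [13]. Kolonko [7, 8] developed it for semi-MDP's with denumerable state space, and Hernández-Lerma [6] studied it for Markov models on Borel spaces. Fox and Rolph [5] used forced choices to secure information, Doshi and Shreve [3] used randomization, and Duncan, Pasik-Duncan and Stettner [4] obtained almost optimal policies by discretizing the parameter set.

Kurano [11] combined minimum contrast estimation with randomized forced choices. For general state and action spaces and a compact parameter space, he proved that the estimator is consistent (his Theorem 4.1) and that the policy is average-optimal (his Theorem 4.2). We know of no proof of these theorems other than the original. Most of its length goes into consistency. That part uses three strong laws: for the contrast, for the visits to level sets of its conditional mean, and for the number of forced choices. It then assembles null sets over a dense set of parameters and argues by contradiction along subsequences.

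In this paper one application of one lemma replaces these steps. Let $\sigma(t)$ be the probability of a forced choice at stage $t$, and let $h(x)\ge0$ be the mean excess contrast of a wrong parameter when a choice is forced in state $x$. The difficulty is that $h$ may vanish at the current state. Adding the telescoping term $\sigma(t+1)h(X_{t+1})-\sigma(t)h(X_t)$ moves $h$ to the next state, where the minorization condition bounds its mean from below. The contrast then has a positive drift, large enough to exclude a whole neighbourhood of the wrong parameter. No level sets, dense sets, subsequences or counts of forced choices are needed, and neither is a uniform martingale law of large numbers such as the one used for bandit data in [15].

The tools are classical. Correcting a cost by a telescoping term to obtain a martingale is the method of Mandl [13]. Excluding one neighbourhood at a time is the method of Wald [14]; see also [2]. Our contribution is the correction above and the proof it permits. The model, the estimator and the policy are those of [11].

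Our hypotheses differ from those printed in [11] in two respects.

1. We drop the assumption $\sum_T\{\sum_{t<T}\sigma(t)\}^{-2}<\infty$.
2. For optimality, but not for consistency, we state a tail condition on the holding times. In [11] only their means are explicitly bounded, but a strong law requiring control of variances is applied to them. If they are understood to be bounded, or to have bounded variances, our condition is automatic and our theorems contain his. With no restriction at all, his Theorem 4.2 is false (Remark 4.2).

Section 2 sets up the model and proves the lemma. Section 3 supplies the objects from which the policy is built. Section 4 proves the two main theorems, and Section 5 applies them to age replacement.

## 2. The Semi-MDP and a Martingale Lemma

The state space $S$, action space $A$, observation space $Z$ and parameter space $\Theta$ are Borel subsets of complete separable metric spaces. The sets $A(x)$ of available actions are non-empty, and $K=\{(x,a):a\in A(x)\}$ is Borel.

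If action $a$ is taken in state $x$ and the parameter is $\theta$, the next observation and state have the Borel law $Q(d(z,x')|x,a,\theta)$, whose marginal on $S$ is $Q^S$. The stage has a bounded Borel cost $c(x,a,z,x',\theta)$ and a Borel holding time $\tau(x,a,z,x',\theta)>0$. Their means under $Q$ are written $c(x,a,\theta)$ and $\tau(x,a,\theta)$.

A policy chooses available actions by universally measurable, possibly randomized, rules depending on the past. Together with a parameter $\theta$ and an initial state it determines the law of the process $(X_0,\Delta_0,Z_1,X_1,\Delta_1,\dots)$ of states, actions and observations [1, Proposition 7.45]. Let $\mathcal F_t$ be the completed $\sigma$-field of everything up to and including $X_t$, before any randomization at stage $t$. Write $E_t=E[\,\cdot\,|\mathcal F_t]$. Let $c_t$ and $\tau_t$ be the values of $c$ and $\tau$ at $(X_t,\Delta_t,Z_{t+1},X_{t+1},\theta)$, and put

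$$W_T=\sum_{t<T}c_t\Big/\sum_{t<T}\tau_t .$$

Asymptotic relations between random variables hold almost surely (a.s.).

**Condition (\*).** There are bounded lower semianalytic functions $v(x,\theta)$ and $g^*(\theta)$ such that

$$\phi(x,a,\theta)=v(x,\theta)+g^*(\theta)\tau(x,a,\theta)-c(x,a,\theta)-\int v(x',\theta)\,Q^S(dx'|x,a,\theta)$$

satisfies

$$\sup_{a\in A(x)}\phi(x,a,\theta)=0\quad\text{for all }x,\theta. \tag{2.1}$$

**Condition 1.** There are constants with $0<\tau^*<\tau(x,a,\theta)<\tau^{**}<\infty$ on $K\times\Theta$.

**Condition 2.** For each $\theta$, the function

$$G(u)=\sup_{(x,a)\in K}Q\big(\{\tau(x,a,\cdot,\cdot,\theta)>u\}\,\big|\,x,a,\theta\big)$$

is integrable on $(0,\infty)$.

By Markov's inequality, Condition 2 holds if the holding times have bounded second moments, and in particular if $\tau$ is bounded.

The only martingale result we use is the *stability theorem* [12]. If $D_t$ is $\mathcal F_{t+1}$-measurable, $0<b_t\uparrow\infty$ are constants and $\sum_t ED_t^2/b_t^2<\infty$, then

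$$\sum_{t<T}(D_t-E_tD_t)=o(b_{T-1}).$$

Indeed, the martingale $\sum_t(D_t-E_tD_t)/b_t$ is bounded in $L^2$, so it converges and Kronecker's lemma applies.

**Lemma 2.1.** Let $\xi_t$ be $\mathcal F_{t+1}$-measurable, let $V_t$ be $\mathcal F_t$-measurable and uniformly bounded, and put $D_t=\xi_t+V_{t+1}-V_t$. Suppose that $ED_t^2\le Cw_t$ for constants $C$ and $w_t\ge0$ with $\sum_t w_t=\infty$. Then

$$\sum_{t<T}\xi_t=\sum_{t<T}E_tD_t+o\Big(\sum_{t<T}w_t\Big).$$

**Proof:** Put $b_t=1+w_0+\dots+w_t$ and $b_{-1}=1$. Since $w_t/b_t^2\le 1/b_{t-1}-1/b_t$, the stability theorem applies to $D_t$. The sums of $D_t$ and of $\xi_t$ differ by $V_T-V_0$, which is bounded. Q.E.D.

Define the expected loss at stage $t$ by $r_t=-E_t\phi(X_t,\Delta_t,\theta)$. It is bounded under Conditions (\*) and 1, and non-negative by (2.1).

**Theorem 2.1.** Assume Conditions (\*), 1 and 2. For every policy, parameter $\theta$ and initial state, $\liminf_T W_T\ge g^*(\theta)$ a.s. If in addition $\sum_{t<T}r_t=o(T)$, then $W_T\to g^*(\theta)$ a.s.

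**Proof:** Take $\xi_t=c_t$, $V_t=v(X_t,\theta)$ and $w_t=1$ in Lemma 2.1. By the definition of $\phi$ we have $E_tD_t=g^*(\theta)E_t\tau_t+r_t$, so

$$\sum_{t<T}c_t=g^*(\theta)\sum_{t<T}E_t\tau_t+\sum_{t<T}r_t+o(T). \tag{2.2}$$

Also

$$\sum_{t<T}\tau_t=\sum_{t<T}E_t\tau_t+o(T). \tag{2.3}$$

For bounded second moments this is Lemma 2.1 with $V_t=0$ and $w_t=1$; Remark 2.1 proves it under Condition 2 in general. Hence

$$W_T-g^*(\theta)=\Big\{\sum_{t<T}r_t+o(T)\Big\}\Big/\sum_{t<T}\tau_t .$$

The denominator is at least $\tau^*T+o(T)$, and both assertions follow. Q.E.D.

**Remark 2.1.** To obtain (2.3) from Condition 2, use Kolmogorov's truncation $\tau_t'=\min(\tau_t,t)$. Since $P(\tau_t>u|\mathcal F_t)\le G(u)$,

$$\sum_{t\ge1}P(\tau_t\ne\tau_t')\le\int_0^\infty G(u)\,du,\qquad 0\le E_t\tau_t-E_t\tau_t'\le\int_t^\infty G(u)\,du\to0,$$

$$\sum_{t\ge1}\frac{E(\tau_t')^2}{t^2}\le\int_0^\infty 2uG(u)\sum_{t>u}t^{-2}\,du\le4\int_0^\infty G(u)\,du .$$

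The last bound and the stability theorem give (2.3) for $\tau_t'$. The first two bounds and the Borel–Cantelli lemma transfer it to $\tau_t$.

As in [11], a policy is called *average-optimal* if $W_T\to g^*(\theta)$ a.s. for every $\theta$ and every initial state.

## 3. Condition (\*) and ε-Optimal Actions

This section repeats, for completeness, the contraction argument of [10, 11] that is needed to define the policy.

**Condition (\*\*).** There are a Borel kernel $\gamma(dx'|\theta)$ of non-negative measures on $S$ and a constant $\beta<1$ such that, for $(x,a,\theta)\in K\times\Theta$,

$$\bar Q(\cdot|x,a,\theta)=Q^S(\cdot|x,a,\theta)-\tau(x,a,\theta)\gamma(\cdot|\theta)$$

is a non-negative measure of mass less than $\beta$.

We need two standard measurability facts [1, Lemma 7.30 and Propositions 7.47, 7.48, 7.50].

**(M1)** Among bounded functions, lower semianalyticity is preserved by sums, by uniform limits, and by integrating out a variable against a Borel stochastic kernel. The last property extends to kernels of bounded mass: rescale, and send the missing mass to an extra point where the integrand is zero.

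**(M2)** Let $u(y,a)$ be bounded and lower semianalytic on a Borel set whose $y$-sections are non-empty. Then its infimum over each section is lower semianalytic in $y$. For every $\varepsilon>0$, some analytically measurable selector attains the infimum to within $\varepsilon$.

**Theorem 3.1.** Conditions (\*\*) and 1 imply Condition (\*). Moreover, for every $\varepsilon>0$ there is an analytically measurable $f_\varepsilon(x,\theta)\in A(x)$ such that

$$\phi(x,f_\varepsilon(x,\theta),\theta)\ge-\varepsilon\quad\text{for all }x,\theta. \tag{3.1}$$

**Proof:** By (M1) and (M2), the operator

$$Uu(x,\theta)=\inf_{a\in A(x)}\Big\{c(x,a,\theta)+\int u(x',\theta)\,\bar Q(dx'|x,a,\theta)\Big\}$$

maps the complete metric space of bounded lower semianalytic functions into itself. It is a $\beta$-contraction in the supremum norm. Let $v$ be its fixed point and put $g^*(\theta)=\int v(x',\theta)\gamma(dx'|\theta)$. Since $\gamma(S|\theta)\le1/\tau^*$, this function is bounded and lower semianalytic. For $u=v$ the expression in braces equals $v(x,\theta)-\phi(x,a,\theta)$. Thus $v=Uv$ is (2.1), and (M2) gives (3.1). Q.E.D.

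## 4. Estimation and the Adaptive Policy

Assume Conditions (\*\*) and 1 throughout this section. A function is called *equicontinuous in $\theta$* if it is continuous in $\theta$ uniformly in its other arguments. This is the sense in which "uniformly continuous in $\theta$" is used in the proofs of [11].

**Definition.** Let $m(x,a,z,x',\theta)$ be a bounded Borel function, and let $\delta(da|x)$ be a Borel stochastic kernel with $\delta(A(x)|x)=1$. The pair $(m,\delta)$ is *informative* if the following hold.

**B1.** $m$ is equicontinuous in $\theta$.

**B2.** For all $(x,a)\in K$ and $\theta_0,\theta\in\Theta$,

$$H(x,a;\theta_0,\theta)=\int\{m(x,a,z,x',\theta)-m(x,a,z,x',\theta_0)\}\,Q(d(z,x')|x,a,\theta_0)\ge0 .$$

**B3.** If $\theta\ne\theta_0$, then $h(x;\theta_0,\theta)=\int H(x,a;\theta_0,\theta)\,\delta(da|x)$ satisfies

$$\int h(x;\theta_0,\theta)\,\gamma(dx|\theta_0)>0 .$$

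Fix $\eta>0$ and numbers $\sigma(t)\in[0,1]$ and $\varepsilon(t)>0$. At stage $t$ a variable $Y_t\in\{0,1\}$ is drawn independently of $\mathcal F_t$, with $P(Y_t=1)=\sigma(t)$. Put

$$m_t(\theta)=m(X_t,\Delta_t,Z_{t+1},X_{t+1},\theta),\qquad L_T(\theta)=\sum_{t<T}Y_tm_t(\theta),\qquad s_T=\sum_{t<T}\sigma(t).$$

Let $\hat\theta_T$ be any analytically measurable function of the history up to $X_T$, including $Y_0,\dots,Y_{T-1}$, such that

$$L_T(\hat\theta_T)\le\inf_{\theta\in\Theta}L_T(\theta)+\eta. \tag{4.1}$$

One exists by (M2).

The adaptive policy $\pi^*$ takes an arbitrary available action at stage $0$. At stage $t\ge1$ it draws $\Delta_t$ from $\delta(\cdot|X_t)$ if $Y_t=1$ (a *forced choice*), and takes $\Delta_t=f_{\varepsilon(t)}(X_t,\hat\theta_t)$ if $Y_t=0$.

**Theorem 4.1.** Assume Conditions (\*\*) and 1. Let $\Theta$ be compact, let $(m,\delta)$ be informative, and let $\sum_t\sigma(t)=\infty$. Then under $\pi^*$, for every true parameter $\theta_0$ and every initial state, $\hat\theta_T\to\theta_0$ a.s.

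**Proof:** Fix $\theta\ne\theta_0$. Write $h=h(\cdot\,;\theta_0,\theta)$ and $2\alpha=\tau^*\int h(x)\gamma(dx|\theta_0)$, which is positive by B3. Since $h\ge0$ and $Q^S(\cdot|x,a,\theta_0)\ge\tau^*\gamma(\cdot|\theta_0)$ on $K$,

$$E_th(X_{t+1})\ge2\alpha. \tag{4.2}$$

By B1, $\theta$ has an open neighbourhood $N_\theta$ such that $m(\cdot,\theta')\ge m(\cdot,\theta)-\alpha$ for all $\theta'\in N_\theta$. With $\xi_t=Y_t\{m_t(\theta)-m_t(\theta_0)-\alpha\}$, it follows that

$$L_T(\theta')-L_T(\theta_0)\ge\sum_{t<T}\xi_t\quad\text{for all }\theta'\in N_\theta. \tag{4.3}$$

Apply Lemma 2.1 with $V_t=\sigma(t)h(X_t)$. We may take $w_t=\sigma(t)+\sigma(t+1)$, because $|D_t|$ is at most a constant times $Y_t+\sigma(t)+\sigma(t+1)$. For $t\ge1$ the definition of $\pi^*$ gives $E_t\xi_t=V_t-\alpha\sigma(t)$. So, by (4.2),

$$E_tD_t=E_tV_{t+1}-\alpha\sigma(t)\ge2\alpha\sigma(t+1)-\alpha\sigma(t).$$

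The lemma yields

$$\sum_{t<T}\xi_t\ge\alpha s_T+o(s_T)\to\infty .$$

But $L_T(\hat\theta_T)-L_T(\theta_0)\le\eta$ by (4.1). Hence, by (4.3), a.s. $\hat\theta_T\in N_\theta$ for only finitely many $T$.

For each $n$, finitely many of the sets $N_\theta$ cover the compact set $\{\theta:\operatorname{dist}(\theta,\theta_0)\ge1/n\}$. Therefore a.s. $\operatorname{dist}(\hat\theta_T,\theta_0)<1/n$ for all large $T$. Q.E.D.

**Theorem 4.2.** Assume the hypotheses of Theorem 4.1 and Condition 2. Suppose that $\phi(x,a,\theta)$ is equicontinuous in $\theta$, and that $\sum_{t<T}\{\sigma(t)+\varepsilon(t)\}=o(T)$. Then $\pi^*$ is average-optimal.

**Proof:** Let $\theta_0$ be the true parameter, and put

$$\omega(\theta)=\sup_{(x,a)\in K}|\phi(x,a,\theta)-\phi(x,a,\theta_0)| .$$

At an unforced stage $t\ge1$, (3.1) gives $-\phi(X_t,\Delta_t,\theta_0)\le\varepsilon(t)+\omega(\hat\theta_t)$. A forced choice has conditional probability $\sigma(t)$, so

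$$0\le r_t\le\varepsilon(t)+\omega(\hat\theta_t)+\sigma(t)\sup|\phi| .$$

By Theorem 4.1 and equicontinuity, $\omega(\hat\theta_t)\to0$ a.s. Thus $\sum_{t<T}r_t=o(T)$, and Theorem 2.1 applies. Q.E.D.

**Remark 4.1.** The additional hypothesis $\sum_Ts_T^{-2}<\infty$ of [11] forces $s_T/\sqrt T\to\infty$, since $s_T$ is monotone. Our theorems allow, for example, $\sigma(t)=1/(t+1)$.

The hypothesis $\sum_t\sigma(t)=\infty$ cannot be dropped from Theorem 4.1. If the sum is finite and every $\sigma(t)<1$, then with positive probability $L_T\equiv0$ for all $T$. An estimator that returns a fixed point of $\Theta$ in that case satisfies (4.1), and it is inconsistent at every other point.

**Remark 4.2.** Condition 2 cannot simply be deleted from Theorem 4.2. Let $S$ and $\Theta$ be single points and let $A=\{1,2,\dots\}$. Action $a$ costs $1+1/a$. Its holding time is $(1+a^2)/2$ with probability $a^{-2}$ and $1/2$ otherwise, so every mean holding time is $1$. Conditions (\*\*) and 1 hold with $\gamma(S)=1/2$, and $g^*=1$, $\phi=-1/a$.

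Take $m=0$, let $\delta$ choose $a=1$, and put $\sigma(t)=(t+1)^{-1/3}$ and $\varepsilon(t)=1/t$ for $t\ge1$, with $\sigma(0)=\varepsilon(0)=1$. All the hypotheses printed in [11, Theorem 4.2] hold.

At unforced stages (3.1) requires $\Delta_t\ge t$. The costs at these stages therefore tend to $1$ and, by the Borel–Cantelli lemma, all but finitely many of them last $1/2$. Forced stages have cost $2$, length $1$ and limiting frequency zero. Hence $W_T\to2\ne g^*$ a.s.

**Remark 4.3.** Condition 2 was used only to obtain (2.3). Theorem 4.2 therefore holds whenever (2.3) does, and in particular whenever the stability theorem can be applied to the holding times, as it is in [11]. Without any tail condition, (2.2) and the proof of Theorem 4.2 still give

$$\sum_{t<T}c_t\Big/\sum_{t<T}E_t\tau_t\to g^*(\theta_0)\quad\text{a.s. under }\pi^* .$$

So when $g^*(\theta_0)\ne0$, relation (2.3) is necessary as well as sufficient for $W_T\to g^*(\theta_0)$.

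## 5. Age Replacement

We check that the example of [11, Section 5] is covered, even when lifetimes have infinite variance.

There is one state, which we omit from the notation. An action $a\in[b,\infty]$, with $b>0$ fixed, is a planned replacement age. The observation $z$ is the smaller of $a$ and the lifetime, and it is also the holding time. A failure costs $c_1$ and a planned replacement costs $c_2$, where $c_1>c_2>0$.

The lifetime distribution $F$ belongs to a set $\Theta$ of continuous distribution functions on $(0,\infty)$ which is compact in the supremum norm. As in [11], assume that for some $0<M_1<M_2$,

$$\int_0^b u\,dF\ge M_1,\qquad \int_0^\infty u\,dF\le M_2\quad(F\in\Theta),\qquad e_n=\sup_{F\in\Theta}\int_n^\infty u\,dF\to0 .$$

Then

$$c(a,F)=c_2+(c_1-c_2)F(a),\qquad\tau(a,F)=\int_0^a\{1-F(u)\}\,du\in[M_1,M_2].$$

Conditions 1 and (\*\*) hold with $\gamma(S|F)=1/(2M_2)$. Condition 2 holds because $G\le1-F$.

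The function $c(a,F)$ is equicontinuous in $F$. So is $\tau(a,F)$, since for every $n$,

$$|\tau(a,F)-\tau(a,F')|\le n\|F-F'\|+2e_n .$$

Equation (2.1) gives $g^*(F)=\inf_a c(a,F)/\tau(a,F)$, which is therefore continuous. Hence $\phi=g^*\tau-c$ is equicontinuous in $F$.

Let $F^a$ be the distribution function of $z$ under action $a$, and let $q_1,q_2,\dots$ enumerate the positive rationals. Let $\delta$ choose $a=\infty$, and put

$$m(a,z,F)=\sum_j2^{-j}\{1_{\{z\le q_j\}}-F^a(q_j)\}^2 .$$

This function is $2$-Lipschitz in $F$, and

$$H(a;F_0,F)=\sum_j2^{-j}\{F^a(q_j)-F_0^a(q_j)\}^2\ge0,$$

with strict inequality when $a=\infty$ and $F\ne F_0$. Thus $(m,\delta)$ is informative.

By Theorem 4.2, the policy $\pi^*$ with $\sigma(t)=\varepsilon(t)=1/(t+1)$ is average-optimal. Among the first $T$ units, the expected number that it forces to run until failure is only $O(\log T)$.

## References

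[1] Bertsekas, D. P. and Shreve, S. E.: *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, New York, 1978.

[2] Chafaï, D. and Concordet, D.: On the strong consistency of asymptotic M-estimators. *J. Statist. Plann. Inference* 137 (2007); arXiv:math/0507102.

[3] Doshi, B. and Shreve, S. E.: Strong consistency of a modified maximum likelihood estimator for controlled Markov chains. *J. Appl. Prob.* 17 (1980), 726–734.

[4] Duncan, T. E., Pasik-Duncan, B. and Stettner, L.: Discretized maximum likelihood and almost optimal adaptive control of ergodic Markov models. *SIAM J. Control Optim.* 36 (1998), 422–446.

[5] Fox, B. L. and Rolph, J. E.: Adaptive policies for Markov renewal programs. *Ann. Statist.* 1 (1973), 334–341.

[6] Hernández-Lerma, O.: Approximation and adaptive control of Markov processes: average reward criterion. *Kybernetika* 23 (1987), 265–288.

[7] Kolonko, M.: Strongly consistent estimation in a controlled Markov renewal model. *J. Appl. Prob.* 19 (1982), 532–545.

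[8] Kolonko, M.: The average-optimal adaptive control of a Markov renewal model in presence of an unknown parameter. *Optimization* 13 (1982), 567–591.

[9] Kurano, M.: Discrete-time Markovian decision processes with an unknown parameter: average return criterion. *J. Oper. Res. Soc. Japan* 15 (1972), 67–76.

[10] Kurano, M.: Semi-Markov decision processes and their applications in replacement models. *J. Oper. Res. Soc. Japan* 28 (1985), 18–30.

[11] Kurano, M.: Average-optimal adaptive policies in semi-Markov decision processes including an unknown parameter. *J. Oper. Res. Soc. Japan* 28 (1985), 252–267.

[12] Loève, M.: *Probability Theory*, second edition. Van Nostrand, Princeton, 1960.

[13] Mandl, P.: Estimation and control in Markov chains. *Adv. Appl. Prob.* 6 (1974), 40–60.

[14] Wald, A.: Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20 (1949), 595–601.

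[15] Zhang, K. W., Janson, L. and Murphy, S. A.: Statistical inference with M-estimators on adaptively collected data. *Advances in Neural Information Processing Systems* 34 (2021); arXiv:2104.14074.
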